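# Single-Server PIR with Side Information: Beating the Capacity Implies Infinitely-Often Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kadhe et al. showed that a user who knows $M$ of the $K$ messages on a single server can privately retrieve another one by downloading $\lceil K/(M+1)\rceil$ messages, or $K-M$ if the side information must also stay private. Both values are optimal against an unbounded server. We show that they are also the exact points at which public-key cryptography becomes necessary. For fixed $K,M$ and long messages, any efficient, computationally private protocol that downloads less yields oblivious transfer (OT). The protocol may use any number of rounds. The OT is semi-honest, non-uniform, and secure for infinitely many security parameters.

For queries that do not depend on the contents of the side information, we prove three more results. First, the same threshold statement holds for every fixed single-server problem with linear demands and side information, whether or not its capacity is known. Second, for polynomially growing databases and any message length, hiding the demand with a download noticeably below $K/(M+1)$ yields semi-honest OT for all large security parameters. Third, we determine, up to a lower-order term, the optimal download when the demand is hidden and at most $\lambda$ bits about the side information may leak.

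## I. Introduction

Perfectly private retrieval from one server requires downloading the whole database [2]. Kadhe, Garcia, Heidarzadeh, El Rouayheb and Sprintson [1] showed that the user can do much better if it holds some messages whose identities the server does not know. Their work started a line of single-server capacity results, including [10]–[13].

Cryptography offers another way around the bound of [2]. Under standard public-key assumptions, a long message can be retrieved with a download barely exceeding its length [3], [4]. Without side information, such assumptions are needed for any saving. Indeed, nontrivial single-server private information retrieval (PIR) implies oblivious transfer [5], which has no black-box construction from one-way functions [6].

With side information, savings are possible with no assumption at all. Could inexpensive tools, such as pseudorandom functions, increase those savings? If they could, the capacities above would say little about real, computationally bounded servers.

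**Example 1.** Let $K=4$ and $M=1$. In the Partition and Code scheme of [1], the user splits the indices into two pairs, one of which consists of its demand and its side information. The server returns the two sums.

Suppose that a computationally private scheme downloads only $1.9$ messages. To apply [5], one might fix the side information to be $X_4$, publish it, and treat the scheme as ordinary PIR on three messages. But demand privacy promises nothing once the side information index is public. In Partition and Code, the demand would simply be the partner of $4$. A valid reduction must succeed at download $1.9$ and fail at download $2$, although it cannot tell the server which messages the user needs to hold.

### A. Our Contributions

Our main result, Theorem 1, concerns any fixed single-server problem with linear demands and side information. It assumes long messages and queries that do not depend on the contents of the side information. It states that, unless infinitely-often OT exists, an efficient server can compute a list that contains the user's type and whose expected index coding rate is at most the download. The user could therefore have sent that list in the clear and received an index code. So computational privacy and interaction leave the capacity unchanged. For the two capacities of [1], the restriction on the queries can be dropped (Corollary 1).

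Under the same restriction on queries, Theorem 2 treats growing databases and messages as short as one bit. It gives ordinary semi-honest OT below the download $K/(M+1)$.

Theorem 3, also under that restriction, fills the gap between the two privacy requirements of [1]. It gives the optimal download, up to a lower-order term, for every amount of leakage about the side information.

### B. Related Work

The closest results are those of Beimel et al. [7] and Di Crescenzo, Malkin and Ostrovsky [5]. They derive one-way functions and OT, respectively, from PIR without side information. Lower bounds for PIR with client preprocessing appear in [8], [9]. There the client computes its own hint from the database and uses it for many queries.

Single-server PIR with leakage of the demand is studied in [14], and leaky multi-server schemes with side information are constructed in [15]. The model of [13] protects a designated part of the side information, whereas Theorem 3 bounds the total leakage.

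We borrow several ideas. The link to index coding is from [1]. The use of a nearly optimal forecaster along an infinite set of security parameters is due to Haitner et al. [16], who studied key agreement. Lemma 1 adapts covering arguments from [20], [21], and Lemma 3 is a special case of known OT amplification [17], [18]. We count decodable messages in a random order as in [22], and Section VI uses one-way key distillation [23].

## II. Problem Formulation

Logarithms are to base 2, and $[K]=\{1,\dots,K\}$. The database $X$ is uniform on $\mathbb F^{K\times t}$, where $\mathbb F$ is a fixed finite field. Its rows are the messages, each of $b=t\log|\mathbb F|$ bits.

A *problem* consists of the following data, none of which depends on $t$.

1. A finite set $\Theta$ of $n$ user *types*, and a random type $\theta$ that has full support and is independent of $X$.
2. For each $a\in\Theta$, matrices $\mathsf W_a,\mathsf S_a$ over $\mathbb F$ with $K$ columns and at most $K$ rows. A user of type $a$ knows $\mathsf S_aX$ and wants $\mathsf W_aX$.
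3. A set of functions on $\Theta$, called *secrets*, and a leakage budget $\lambda\in[0,\infty]$.

In the *basic setting* of [1], $\mathbb F=\mathbb F_2$ and $\theta=(W,S)$ is uniform subject to $W\in[K]$, $S\subseteq[K]\setminus\{W\}$ and $|S|=M$. The user knows $X_S$ and wants $X_W$. The secret is $W$ for $W$-privacy and $(W,S)$ for $(W,S)$-privacy, and $\lambda=\infty$ unless stated otherwise. Other choices give multiple demands [10], individual privacy [11], coded side information [12] and reusable side information [13].

The *download* of a protocol is the expected number of bits sent by the server, divided by $b$. Answers are self-delimiting: once the user's input and coins are fixed, the possible sequences of server bits form a prefix-free set. Upload is free.

A protocol is *content-independent* if the user's messages depend only on its type, its coins and earlier answers, so that $\mathsf S_\theta X$ is used only for decoding. The schemes of [1] have this property, and it is part of the model in [12], [13]. We assume it everywhere except in Corollary 1.

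**Definition 1.** A *perfect scheme* has one query $Q$ and one answer, and it never errs. Every secret $f(\theta)$ is independent of $Q$, and $I(\theta;Q)\le\lambda$. Let $D_{\rm it}$ be the infimum of the download over all $t$ and all perfect schemes. For a single demanded message, the capacity is $1/D_{\rm it}$.

Let $\kappa$ be a security parameter. *Efficient* means computed by randomized circuits of size polynomial in $\kappa$. The server's *view* $V$ consists of $X$, its coins and the transcript.

**Definition 2.** An *efficient protocol* has efficient parties, any number of rounds, and negligible decoding error. It is *computationally private* if both of the following hold.

- For every secret $f$, the pair $(f(\theta),V)$ is computationally indistinguishable from $(f(\theta'),V)$, where $\theta'$ is an independent copy of $\theta$.
- For every efficient $g$ with a fixed finite range, $\limsup_\kappa I(\theta;g(V))\le\lambda$.

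For a fixed problem we require $t=t(\kappa)\to\infty$ and take the upper limit of the download as $\kappa\to\infty$. Let $D_{\rm comp}$ be the infimum of this limit over computationally private efficient protocols.

**Definition 3.** In *oblivious transfer*, a sender with bits $x_0,x_1$ and a receiver with a bit $c$ follow an efficient protocol honestly. The receiver obtains $x_c$ except with negligible probability. Its views for the two values of $x_{1-c}$ have negligible statistical distance. The sender's views for the two values of $c$ are computationally indistinguishable. In *infinitely-often OT* (io-OT), these properties hold as $\kappa$ ranges over one infinite set.

For $Z\subseteq\Theta$, an *index code* is a fixed-length encoding of $X$ from which every $a\in Z$ can always recover $\mathsf W_aX$ using $\mathsf S_aX$. Let $\beta(Z)$ be the infimum over $t$ of the shortest such length divided by $b$. By subadditivity, this is also the limit as $t\to\infty$.

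A *list* is a random set $Z\subseteq\Theta$, jointly distributed with $\theta$, that always contains $\theta$. It is *admissible* if every secret is independent of $Z$ and $I(\theta;Z)\le\lambda$.

## III. Main Results

**Theorem 1.** *If io-OT does not exist, then $D_{\rm comp}=D_{\rm it}$ for every problem.*

*More precisely, if io-OT does not exist, every efficient content-independent protocol with $t\to\infty$ and download $D$ has a list $Z$ with the following properties.*

1. *$\mathbb E\,\beta(Z)\le D$.*
2. *For every $\varepsilon>0$ there is an efficient map $\hat Z$ such that $(\theta,\hat Z(V))$ is within statistical distance $\varepsilon$ of $(\theta,Z)$ for infinitely many $\kappa$.*

**Corollary 1.** *Fix $0\le M<K$ in the basic setting. Consider an efficient protocol with $t\to\infty$, whose queries may depend on $X_S$. Then io-OT exists if the protocol is*

- *computationally $W$-private with download less than $\lceil K/(M+1)\rceil$, or*
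- *computationally $(W,S)$-private with download less than $K-M$.*

Both thresholds are attained unconditionally in [1]. Under the assumptions of [3], [4], the download can be brought down to $1$.

**Theorem 2.** *In the basic setting, let $K$, $M<K$ and $t\ge1$ be polynomially bounded functions of $\kappa$. Suppose that an efficient, content-independent, computationally $W$-private protocol has download at most*
$$\frac K{M+1}-\frac1{\mathrm{poly}(\kappa)}$$
*for all large $\kappa$. Then OT exists.*

This threshold is exact when $(M+1)\mid K$. The case $M=0$ is the semi-honest form of the theorem of [5].

For $1\le s\le M+1$, put
$$\lambda_s=\log\frac{\binom{K-1}{M}}{\binom{K-s}{M+1-s}},\qquad d_s=\frac Ks\left(1-\frac{\binom Ms}{\binom Ks}\right).$$
Let $\Phi$ interpolate the points $(\lambda_s,d_s)$ linearly and be constant beyond $\lambda_{M+1}$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. In the basic setting with $1\le M\le K-2$, secret $W$ and leakage budget $\lambda$,*
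$$\Phi(\lambda)\le D_{\rm it}\le\Phi(\lambda)+C\sqrt{\Phi(\lambda)\log(2\Phi(\lambda))}.$$
*If io-OT does not exist, the same bounds hold for $D_{\rm comp}$.*

The endpoints are $d_1=K-M$ at $\lambda_1=0$ and $d_{M+1}=K/(M+1)$. Up to rounding, these are the two results of [1]. For $M=K/2$ and large $K$, the corner points approach a leakage of $s-1$ bits and a download of $K(1-2^{-s})/s$. Thus nine bits of leakage reduce the download from $K/2$ to about $K/10$.

## IV. Index Coding and Oblivious Transfer

### A. Index Coding Bounds

**Lemma 1.** *Let $X'$ have any distribution on $\mathbb F^{K\times t}$, and let $\Omega$ be any finite random variable. For every set $Z$ of types,*
$$b\,\beta(Z)\le Kb-H(X'\mid\Omega)+\sum_{a\in Z}H(\mathsf W_aX'\mid\Omega,\mathsf S_aX').$$

*Proof.* Call the entropies on the right $h$ and $h_a$. Fix $\gamma>0$ and take $N$ independent copies of $(X',\Omega)$. For large $N$, with probability at least $1/2$ the outcome $(x,\omega)$ satisfies
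$$\Pr(x\mid\omega)\le2^{-N(h-\gamma)},\qquad \Pr(\mathsf W_ax\mid\omega,\mathsf S_ax)\ge2^{-N(h_a+\gamma)}\quad(a\in Z).$$
Fix $\omega$ for which this has conditional probability at least $1/2$. The set $\mathcal C$ of such $x$ has at least $2^{N(h-\gamma)-1}$ elements.

For each value of $\mathsf S_ax$, at most $2^{N(h_a+\gamma)}$ values of $\mathsf W_ax$ occur in $\mathcal C$. Number these values, and color $x$ by its tuple of numbers over $a\in Z$. The largest color class $\mathcal C'$ satisfies
$$|\mathcal C'|\ge|\mathcal C|\,2^{-N\sum_a(h_a+\gamma)}.$$
On $\mathcal C'$, the value $\mathsf S_ax$ determines $\mathsf W_ax$. By linearity, the same holds on every translate of $\mathcal C'$.

By a union bound, $\lceil NKb\,2^{NKb}/|\mathcal C'|\rceil$ random translates cover $\mathbb F^{K\times Nt}$ with positive probability. Naming a translate that contains the database is an index code. Let $N\to\infty$ and then $\gamma\to0$. ∎

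The next lemma and proposition restate the arguments of [1] in our notation.

**Lemma 2.** *Suppose that demands and side information are sets of messages. Given an ordering of $[K]$, call $w$ forced if some type in $Z$ demands $X_w$ and all of its side information precedes $w$. Then $\beta(Z)$ is at least the number of forced indices.*

*Proof.* The codeword and the unforced messages determine the forced messages one after another. ∎

**Proposition 1.** *$D_{\rm it}$ is the infimum of $\mathbb E\,\beta(Z)$ over admissible lists.*

*Proof.* In a perfect scheme, let $Z(q)$ be the set of types that send $q$ with positive probability. Then $Z(Q)$ is an admissible list. Lemma 1, with $\Omega$ the answer to $q$, bounds $b\,\beta(Z(q))$ by the entropy of that answer, and hence by its expected length.

Conversely, given an admissible list, the user samples $Z$ conditionally on $\theta$ and sends it. The server replies with an index code for $Z$. ∎

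### B. Extraction and Amplification

The *surprise* of $Y$ given $\Omega$ is the random variable $\sigma=-\log\Pr(Y\mid\Omega)$. Its mean is $H(Y\mid\Omega)$. If $Y$ takes at most $2^k$ values, a union bound gives
$$\Pr(\sigma>k+y)\le2^{-y}.\tag{1}$$

We use the leftover hash lemma [24] in the following form. Let $Y$ be a bit string whose surprise given $\Omega$ is at least $h$, except with probability $\varepsilon$. Let $G$ be a uniform binary matrix with $k$ rows. Then $GY$ is within $\varepsilon+2^{(k-h)/2}$ of uniform, jointly with $(\Omega,G)$.

We also use Yao's XOR lemma [19]. Suppose that no efficient test predicts a bit from an associated view with correlation above a constant $\alpha$. Then no efficient test predicts the XOR of $k\le\mathrm{poly}(\kappa)$ independent copies with correlation above $\alpha^k+\mathrm{negl}(\kappa)$. The reduction treats each $\kappa$ separately, so it applies on any infinite set of parameters.

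**Lemma 3.** *Suppose that an efficient protocol gives the sender bits $z_0,z_1$ and the receiver a uniform bit $c$. Suppose that, for large $\kappa$ in an infinite set:*

- *the receiver learns $z_c$ except with negligible probability;*
- *every efficient test on the sender's view distinguishes $c=0$ from $c=1$ with advantage at most $1/4$;*
- *$z_{1-c}$ is within $1/4$ of uniform, jointly with the receiver's view.*

*Then io-OT exists.*

*Proof.* To transfer chosen inputs, the receiver announces the XOR of $c$ and its true choice. The sender masks its inputs with $z_0,z_1$ in the corresponding order. By the third assumption, each execution has an event of probability at least $1/2$ on which the unchosen input is perfectly hidden. These events are independent across executions.

We combine $k$ executions in two ways.

- In $\mathcal R_k$, the receiver splits its choice into $k$ random XOR-shares. The sender offers $(r_i,\,r_i\oplus x_0\oplus x_1)$, where the $r_i$ are random XOR-shares of $x_0$. The unchosen input is hidden if it is hidden in all executions. By the XOR lemma, a sender's advantage $\alpha$ becomes $\alpha^k+\mathrm{negl}(\kappa)$.
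- In $\mathcal S_k$, the sender splits each input into $k$ random XOR-shares, and the receiver repeats its choice. The unchosen input is hidden if it is hidden in one execution. The sender's advantage grows by a factor of at most $k$.

Apply $\mathcal R_k$ with $k=2\lceil\log\kappa\rceil$, and then $\mathcal S_{\kappa2^k}$. Hiding now fails with probability at most $e^{-\kappa}$, and the sender's advantage is at most $\kappa2^{-k}+\mathrm{negl}(\kappa)\le1/4$. A final application of $\mathcal R_\kappa$ makes both negligible. There are polynomially many executions, so the decoding error remains negligible. ∎

## V. Computational Privacy for a Fixed Problem

### A. Converse for Theorem 1

Assume that io-OT does not exist, and fix a protocol as in Theorem 1. We first give the server a nearly optimal efficient forecast of $\theta$. Among runs with the same rounded forecast, the likely types are almost indistinguishable. We then show that a run of one likely type nearly serves all the others, since otherwise it would yield OT.

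**Lemma 4.** *For every dyadic $\varepsilon>0$, there are an infinite set $\mathcal I$ and an efficient deterministic map $F(V)\in[0,1]^\Theta$ with the following property. For every efficient test $g(V)\in\{0,1\}$, every $a\in\Theta$ and all large $\kappa\in\mathcal I$,*
$$\left|\mathbb E\left[g(V)\left(\mathbf 1_{\theta=a}-F_a(V)\right)\right]\right|\le\varepsilon.$$

*Proof.* Let $\mathrm{loss}(\kappa,i)$ be the minimum of $\mathbb E\sum_a(F_a(V)-\mathbf 1_{\theta=a})^2$ over deterministic circuits of size at most $\kappa^i$. These numbers lie in $[0,n]$. By a diagonal argument, there is an infinite set $\mathcal I$ along which $\mathrm{loss}(\kappa,i)$ converges for every $i$, say to $u_i$. Choose $i$ with $u_i<\inf_ju_j+\varepsilon^2$, and let $F$ attain $\mathrm{loss}(\kappa,i)$.

Suppose that a test $g$ violates the claim for infinitely many $\kappa\in\mathcal I$. We may fix its coins. Replace $F_a$ by $F_a\pm\varepsilon g$, with the sign of the violating expectation, and truncate to $[0,1]$. The loss falls by at least $2\varepsilon^2-\varepsilon^2=\varepsilon^2$, and the size is still polynomial. Hence $u_j\le u_i-\varepsilon^2$ for some $j$, a contradiction. ∎

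Fix $\delta\in(0,1)$ and put $m=\lceil9K/\delta\rceil$. Choose a power of two $\eta\le(80m)^{-2}$, and put $J=(1+1/\eta)^n$. Apply Lemma 4 with $\varepsilon\le\eta^2/J$.

Round each coordinate of $F(V)$ down to a multiple of $\eta$, and call the result the *label* $L$. It takes at most $J$ values. Shrink $\mathcal I$ so that the law of $(\theta,L)$ converges, say to $p$. Define
$$Z_\ell=\begin{cases}\{a:\ p(a\mid\ell)>\sqrt\eta\},&p(\ell)>\eta/J,\\ \emptyset,&\text{otherwise.}\end{cases}$$
Then
$$p(\theta\notin Z_L)\le\eta+n\sqrt\eta.\tag{2}$$

**Lemma 5.** *Let $a,a'\in Z_\ell$. For every efficient test $g$ and all large $\kappa\in\mathcal I$,*
$$\big|\mathbb E[g(V)\mid\theta=a,L=\ell]-\mathbb E[g(V)\mid\theta=a',L=\ell]\big|\le8\sqrt\eta.$$

*Proof.* Apply Lemma 4 to the test $g\cdot\mathbf 1_{L=\ell}$, and divide by $\Pr(L=\ell)>\eta/J$. Since $|F_a-\ell_a|\le\eta$ on this event,
$$\big|\mathbb E[g\mathbf 1_{\theta=a}\mid\ell]-\ell_a\,\mathbb E[g\mid\ell]\big|\le2\eta.$$
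Taking $g=1$ gives $|\Pr(a\mid\ell)-\ell_a|\le2\eta$. Therefore
$$\big|\mathbb E[g\mid a,\ell]-\mathbb E[g\mid\ell]\big|\le\frac{4\eta}{\Pr(a\mid\ell)}\le4\sqrt\eta.$$
The same bound holds for $a'$. ∎

Let $R$ be the user's coins, let $A$ be the sequence of bits sent by the server, and put $\Omega=(R,A)$. Write $H_{a,\ell}$ for entropy under the law conditioned on $\theta=a$ and $L=\ell$. The next lemma is the computational counterpart of Proposition 1 of [1].

**Lemma 6.** *For all $a,a'\in Z_\ell$ and all large $\kappa\in\mathcal I$,*
$$H_{a,\ell}(\mathsf W_{a'}X\mid\Omega,\mathsf S_{a'}X)<\delta b.$$

*Proof.* Suppose that this fails on an infinite subset of $\mathcal I$. We verify the assumptions of Lemma 3 on that subset. The sender plays the server and the receiver plays the user. One *trial* has three steps.

*Step 1.* The receiver draws a fresh uniform bit $c$. The sender draws $2m$ independent databases, arranged in groups $0$ and $1$ of size $m$. It sends $\mathsf S_{a'}X$ for each database $X$.

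*Step 2.* They run the protocol independently on each database. The receiver uses type $a'$ in group $c$ and type $a$ in group $1-c$. Content-independence allows it to do so without knowing $\mathsf S_aX$.

*Step 3.* The sender accepts if all $2m$ labels equal $\ell$.

They perform $\kappa$ independent trials and keep the first accepted one. For $i=0,1$, let $Y_i$ be the bit string listing the values $\mathsf W_{a'}X$ in group $i$. The sender sends a uniform vector $v_i$ and sets $z_i=\langle v_i,Y_i\rangle\bmod2$.

The acceptance probability is $\Pr(\ell\mid a)^m\Pr(\ell\mid a')^m$. It is bounded away from zero and does not depend on $c$. So some trial is accepted except with negligible probability, and its bit $c$ is uniform. Given $c$, the runs of that trial are independent, each conditioned on $L=\ell$. The other trials carry no information about it.

*Correctness.* In group $c$, the receiver has the side information of its type. It decodes $Y_c$ with negligible error.

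*Privacy of $c$.* By Lemma 5 and a hybrid argument over the $2m$ runs, the sender's advantage is at most $16m\sqrt\eta\le1/5$.

*Privacy of $z_{1-c}$.* In a run of group $1-c$, let $\sigma$ be the surprise of $\mathsf W_{a'}X$ given $(\Omega,\mathsf S_{a'}X)$. By (1), $\mathbb E(\sigma-Kb)^+<2$. Hence
$$\delta b\le\mathbb E\,\sigma\le\frac{\delta b}2+Kb\,\Pr\left(\sigma>\frac{\delta b}2\right)+2.$$
Since $b\to\infty$, the last probability is eventually at least $\delta/(3K)$. Surprises add over independent runs. So the surprise of $Y_{1-c}$ given the receiver's view exceeds $\delta b/2$, except with probability $(1-\delta/(3K))^m\le e^{-3}$. By the leftover hash lemma, $z_{1-c}$ is within $e^{-3}+o(1)$ of uniform.

Lemma 3 now gives io-OT, contrary to our assumption. ∎

**Lemma 7.** *There is a list with properties 1 and 2 of Theorem 1.*

*Proof.* Let $a\in Z_\ell$. Given $\theta=a$, the pair $(X,R)$ is uniform. Conditioning further on $L=\ell$ increases each point probability by a factor of at most $1/\Pr(\ell\mid a)=O(1)$. Thus $H_{a,\ell}(X\mid R)\ge Kb-O(1)$. Since $A$ is prefix-free given $R$,
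$$H_{a,\ell}(X\mid\Omega)\ge Kb-O(1)-\mathbb E\big[|A|\ \big|\ a,\ell\big].\tag{3}$$
Apply Lemma 1 to the conditioned law, and use (3) and Lemma 6. This gives
$$\beta(Z_\ell)\le\frac{\mathbb E[\,|A|\mid a,\ell\,]}b+n\delta+o(1).$$
Multiply by $\Pr(a,\ell)$, sum over the pairs with $a\in Z_\ell$, and let $\kappa\to\infty$ in $\mathcal I$. We obtain
$$\mathbb E_p\big[\beta(Z_L)\,\mathbf 1_{\theta\in Z_L}\big]\le D+n\delta.\tag{4}$$

Now let $\delta\to0$, so that $\eta\to0$. The laws of $(\theta,Z_L)$ under $p$ live on the fixed finite set $\Theta\times2^\Theta$. A subsequence therefore converges to the law of some pair $(\theta,Z)$.

By (2), $\theta\in Z$ almost surely. By (4), $\mathbb E\,\beta(Z)\le D$. For each $\delta$, the set $Z_L$ is an efficient function of $V$, which gives property 2. ∎

Suppose now that the protocol is computationally private. The map $\hat Z$ has a fixed finite range, so for every secret $f$ the law of $(f(\theta),\hat Z(V))$ is negligibly close to the product of its marginals. Also, $\limsup I(\theta;\hat Z(V))\le\lambda$. By property 2 and continuity, $Z$ is admissible. Proposition 1 gives $D_{\rm it}\le D$, and hence $D_{\rm it}\le D_{\rm comp}$.

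### B. Achievability for Theorem 1

Fix an admissible list and nearly optimal index codes for a common message length $t_0$. For messages of length $\kappa t_0$, the user samples the list to precision $2^{-\kappa}$ and sends it. The server applies the corresponding code to each of the $\kappa$ blocks. This protocol is efficient and computationally private, so Proposition 1 gives $D_{\rm comp}\le D_{\rm it}$. ∎

### C. Proof of Corollary 1

Assume that io-OT does not exist. We repeat Section V-A with $\Omega=(R,X_S,A)$.

In Step 1 of Lemma 6, the sender now sends both $\mathsf S_aX$ and $\mathsf S_{a'}X$, so the receiver can run either type. The rest of that proof is unchanged. The right side of (3) decreases by $Mb$.

Let $a^\circ$ be an additional type that knows nothing and demands $\mathsf S_aX$. This demand is a function of $\Omega$, so adding $a^\circ$ contributes zero to the sum in Lemma 1. The proof of Lemma 7 then gives a list $Z$, independent of the secret, with
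$$\mathbb E\,\beta(Z\cup\{\theta^\circ\})\le D+M.\tag{5}$$

Under $W$-privacy, $Z$ contains a type with each possible demand. Order $[K]$ as follows. The first stage writes $S$ and then $W$. Each later stage picks an unwritten $w$ and a type $(w,S')\in Z$, writes the unwritten elements of $S'$, and then writes $w$.

Every stage writes at most $M+1$ indices and ends with a forced one. The $M$ elements of $S$ are also forced, by $\theta^\circ$. Lemma 2 and (5) give $D\ge\lceil K/(M+1)\rceil$.

Under $(W,S)$-privacy, $Z=\Theta$. Writing $S$ first makes all $K$ indices forced, so $D\ge K-M$. ∎

## VI. $W$-Privacy for Growing Databases

To prove Theorem 2, we let the sender reveal a random prefix of the database. The receiver never reports whether that prefix contains its side information.

Put $\mu=1/(M+1)$. By assumption, the download satisfies $D/K\le\mu-\gamma$ for some inverse polynomial $\gamma$. Put $N=\lceil\kappa/\gamma^2\rceil$.

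In one *run*, the sender draws a database $X$, a uniform ordering of $[K]$ and a uniform index $w$. It sends the ordering, $w$ and $X_T$, where $T$ is the set of indices preceding $w$. The parties then execute the protocol, with the receiver in one of two modes.

- In *retrieve* mode, it uses $W=w$ and a uniform $S$.
- In *decoy* mode, it uses an independent uniform pair $(W,S)$.

**OT protocol.** The parties perform two batches of $N$ independent runs. The receiver uses retrieve mode in batch $c$ and decoy mode in batch $1-c$. Let $Y_i\in\{0,1\}^{Nt}$ list the messages $X_w$ of batch $i$. For each $i$, the sender draws a uniform vector $v_i$ and a uniform binary matrix $G_i$ with $\lceil(1-\mu+\gamma/2)Nt\rceil$ rows. It sends
$$G_i,\qquad G_iY_i,\qquad v_i,\qquad x_i\oplus\langle v_i,Y_i\rangle.$$

**Lemma 8.** *This protocol satisfies Definition 3.*

*Proof. Privacy of $c$.* In retrieve mode, $(w,V)$ is distributed as $(W,V)$. In decoy mode, it is distributed as $(W',V)$ with $W'$ independent. The ordering is independent of both. Computational $W$-privacy and a hybrid argument over the $2N$ runs give the claim.

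*Correctness.* In retrieve mode, $S\subseteq T$ exactly when $w$ is last among $S\cup\{w\}$. This has probability $\mu$, and the receiver then decodes $X_w$. By Hoeffding's inequality, at most $(1-\mu+\gamma/4)Nt$ bits of $Y_c$ remain unknown, except with negligible probability. The corresponding columns of $G_c$ are linearly independent except with probability $2^{-\gamma Nt/4}$. Gaussian elimination recovers $Y_c$, and hence $x_c$.

*Privacy of $x_{1-c}$.* In decoy mode, let $\Omega$ consist of the user's type, its coins and the answers. Then $H(X\mid\Omega)\ge(K-D)t$, and $(X,\Omega)$ is independent of the ordering and of $w$. The chain rule along the ordering gives
$$H(X_w\mid\Omega,\text{ordering},w,X_T)=\frac{H(X\mid\Omega)}K\ge(1-\mu+\gamma)t.$$

By (1), the corresponding surprise satisfies $\mathbb E\,\sigma^2\le(t+3)^2\le16t^2$. For independent copies of a nonnegative variable, the Chernoff method with $e^{-u}\le1-u+u^2/2$ gives
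$$\Pr\Big(\sum_{j=1}^N\sigma_j\le N\,\mathbb E\,\sigma-y\Big)\le\exp\left(-\frac{y^2}{2N\,\mathbb E\,\sigma^2}\right).$$
Take $y=\gamma Nt/4$. Before the sender's last message, the surprise of $Y_{1-c}$ is then at least $(1-\mu+3\gamma/4)Nt$, except with probability $e^{-\kappa/512}$.

Apply the leftover hash lemma to $G_{1-c}$ with the extra row $v_{1-c}$. The vector $G_{1-c}Y_{1-c}$ and the mask of $x_{1-c}$ are jointly uniform up to a negligible error. ∎

This proves Theorem 2.

## VII. Between $W$-Privacy and $(W,S)$-Privacy

By Theorem 1, it suffices to prove Theorem 3 for $D_{\rm it}$. Put $r=K-M-1\ge1$, the size of $U=[K]\setminus(S\cup\{W\})$. Then
$$\lambda_s=\log\frac{\binom{K-1}r}{\binom{K-s}r},\qquad d_s=\sum_{j=0}^r\frac{\binom{K-s}j}{\binom{K-1}j}.\tag{6}$$

To see the second identity, fix an $s$-set and an element $w$ of it, and order $[K]$ at random. The sum in (6), divided by $K$, is the probability that $w$ is last in the set and has at most $r$ successors. By symmetry, this is $1/s$ times the probability that the set does not lie within the first $M$ positions.

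For $s\le M$, write $m=K-s$ and $\omega_j=\binom mj/\binom{K-1}j$. Then
$$\lambda_{s+1}-\lambda_s=-\log\Big(1-\frac rm\Big),\qquad d_s-d_{s+1}=\sum_{j=1}^r\omega_j\frac jm=\sum_{j=1}^r\frac{\binom{m-1}{j-1}}{\binom{K-1}j}.\tag{7}$$
The first difference increases with $s$ and the second does not. Hence $\Phi$ is convex and nonincreasing.

### A. Converse for Theorem 3

For a family $\mathcal F$ of sets, let $\partial_j\mathcal F$ be the family of $j$-sets contained in a member of $\mathcal F$. We use two forms of the Kruskal–Katona theorem [25].

- Among families of $k$-sets of a given size, the initial segment in colexicographic order minimizes every $|\partial_j\mathcal F|$.
- (Lovász) If a family of $k$-sets has size $\binom zk$ for a real $z\ge k$, then $|\partial_j\mathcal F|\ge\binom zj$ for $j\le k$.

**Lemma 9.** *Every nonempty family $\mathcal F$ of $r$-subsets of a $(K-1)$-set satisfies*
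$$\mathrm{sh}(\mathcal F):=\sum_{j=0}^r\frac{|\partial_j\mathcal F|}{\binom{K-1}j}\ \ge\ \Phi\left(\log\frac{\binom{K-1}r}{|\mathcal F|}\right).$$

*Proof.* We may take $\mathcal F$ to be a colexicographic initial segment. For some $m$ with $r+1\le m\le K-1$, it then consists of subsets of $[m]$ and includes all $r$-subsets of $[m-1]$. Put $s=K-m$.

Call a subset of $[m]$ of size at most $r$ *missing* if no member of $\mathcal F$ contains it. Every missing set contains $m$, and its supersets in $[m]$ of size at most $r$ are missing. Let $\nu_j$ be the fraction of $j$-subsets of $[m]$ that are missing. Put
$$\nu=\nu_r,\qquad\rho=\frac rm,\qquad\alpha=\frac{\log(1-\nu)}{\log(1-\rho)}\in[0,1].$$
The argument of $\Phi$ in the lemma equals $(1-\alpha)\lambda_s+\alpha\lambda_{s+1}$, and $\mathrm{sh}(\mathcal F)=d_s-\sum_j\omega_j\nu_j$. By (7), we must show that
$$\sum_{j=1}^r\omega_j\nu_j\le\alpha\sum_{j=1}^r\omega_j\frac jm.\tag{8}$$
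If $\nu=0$, then every $\nu_j$ is zero. So assume $\nu>0$.

*Step 1: removing the weights.* The ratio $\nu_j/(j/m)$ is the fraction of missing sets among the $j$-sets that contain $m$. It is nondecreasing in $j$, while $\omega_j$ is nonincreasing. By Chebyshev's sum inequality with weights $j/m$, (8) follows from
$$\sum_{j=1}^r\nu_j\le\alpha\sum_{j=1}^r\frac jm=\frac{\alpha\rho(r+1)}2.\tag{9}$$

*Step 2: bounding the sum.* Write the number of missing $r$-sets as $\binom{m-y}{m-r}$, with real $y\in[1,r]$. Define
$$P_j(y)=\prod_{i=j+1}^m\Big(1-\frac yi\Big)=\binom{m-y}{m-j}\Big/\binom m{m-j},$$
so that $\nu=P_r(y)$.

Suppose that $\nu_j>0$, and write the number of missing $j$-sets as $\binom z{m-j}$ with $z\ge m-j$. Every $(m-r)$-subset of the complement of a missing $j$-set is the complement of a missing $r$-set. Lovász's bound therefore gives $z\le m-y$. It follows that $j\ge y$ and $\nu_j\le P_j(y)$.

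The identity $(y+1)P_j=(j+1)P_j-jP_{j-1}$ telescopes over $\lceil y\rceil\le j\le r$. Since $P_{\lceil y\rceil-1}(y)\ge0$, we get
$$\sum_{j=1}^r\nu_j\le\frac{(r+1)\nu}{y+1}.\tag{10}$$

*Step 3: comparing with $\alpha$.* On $[0,r]$, the function $P_r$ is a product of positive decreasing affine functions, so it is convex. Also $P_r(0)=1$ and $P_r(1)=\rho$. Hence $1-\nu\le y(1-\rho)$.

Let $\psi(x)=-\ln(1-x)/x$. The substitution $1-x=e^{-2v}$ gives $\psi(x)\sqrt{1-x}=v/\sinh v$, which is decreasing. Since $\nu\le\rho$,
$$\frac{\alpha\rho}\nu=\frac{\psi(\nu)}{\psi(\rho)}\ge\sqrt{\frac{1-\rho}{1-\nu}}\ge\frac1{\sqrt y}\ge\frac2{y+1}.$$
Together with (10), this proves (9). ∎

**Corollary 2 (Converse of Theorem 3).** *$D_{\rm it}\ge\Phi(\lambda)$.*

*Proof.* Let $Z$ be an admissible list, and put
$$\mathcal F_w=\{[K]\setminus(S'\cup\{w\}):(w,S')\in Z\}.$$
Each $\mathcal F_w$ is nonempty, because $W$ is uniform given $Z$.

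In a uniform ordering, $w$ is forced exactly when its set of successors lies inside a member of $\mathcal F_w$. This has probability $\mathrm{sh}(\mathcal F_w)/K$. Lemma 2, Lemma 9 and the convexity of $\Phi$ give
$$\mathbb E\,\beta(Z)\ge\mathbb E\,\mathrm{sh}(\mathcal F_W)\ge\Phi\left(\log\binom{K-1}r-\mathbb E\log|\mathcal F_W|\right).$$
Since $H(S\mid W,Z)\le\mathbb E\log|\mathcal F_W|$, the argument of $\Phi$ is at most $I(S;Z\mid W)\le\lambda$. Proposition 1 completes the proof. ∎

### B. Achievability for Theorem 3

We compose the two schemes of [1], using a partition into smaller blocks followed by an MDS code on the block sums. Take $2^t\ge K$, and regard the messages as elements of $\mathbb F_{2^t}$. Fix $s\le M+1$ and $\eta\in(0,1/4]$.

*Step 1.* Consider the following joint law. The partition $\mathcal P$ is uniform among the partitions of $[K]$ into $\lceil K/s\rceil$ blocks, all of size $s$ except possibly one smaller block. The demand $W$ is uniform and independent of $\mathcal P$. The set $U$ is a uniform $r$-set outside the block of $W$.

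By symmetry, $(W,S)$ has the required distribution. The user samples $\mathcal P$ from its conditional law given $(W,S)$ and sends it. By (6), $I(W,S;\mathcal P)\le\lambda_s$.

*Step 2.* Let $B$ be the number of blocks not contained in $S$. Let $h$ be the least integer such that $\Pr(B>h\mid\mathcal P,W)\le\eta$ for every $(\mathcal P,W)$. The user raises a flag whenever $B>h$. It also raises it at random in the remaining cases, so that the flag has probability exactly $\eta$ given every $(\mathcal P,W)$.

*Step 3.* The server applies a Vandermonde matrix to the vector of block sums. It uses $h$ rows if the flag is down, and $\min\{\lceil K/s\rceil,K-M\}$ rows if it is up.

The number of rows is always at least $B$. So the user recovers all block sums, and then $X_W$. The query is independent of $W$. It leaks at most $\lambda_s+2\sqrt\eta$ bits, because the entropy of the flag is at most $2\sqrt\eta$.

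**Lemma 10.** *The download of this scheme is at most*
$$d_s+4\eta d_s+O\left(\sqrt{d_s\log(1/\eta)}+\log(1/\eta)\right).$$

*Proof.* Fix $(\mathcal P,W)$. Let $B'$ count the blocks of size $s$ that meet $U$, so that $B\le B'+2$.

Reveal $U$ one element at a time from its ground set, which has size $K'\le K$. Given that element $j+1$ lies in a block of size $s$, it is the first element of that block with probability
$$\binom{K'-s}j\Big/\binom{K'-1}j\le\binom{K-s}j\Big/\binom{K-1}j.$$
By (6), $\mathbb E B'\le d_s$.

The indicators that disjoint blocks meet a uniform set of fixed size are negatively associated, so the Chernoff bound applies to their sum [26]:
$$\Pr(B'\ge d_s+x)\le\exp\left(-\frac{x^2}{2(d_s+x)}\right).$$
Hence $h\le d_s+O\big(\sqrt{d_s\log(1/\eta)}+\log(1/\eta)\big)$.

Finally, $\binom Ms/\binom Ks\le e^{-s(K-M)/K}$ gives $d_s\ge\frac12\min\{K/s,K-M\}$. A flagged answer therefore has at most $4d_s$ rows. ∎

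**Lemma 11 (Achievability of Theorem 3).** *With $\phi=\Phi(\lambda)\ge1$, we have $D_{\rm it}\le\phi+O\big(\sqrt{\phi\log(2\phi)}\big)$.*

*Proof.* The product $sd_s$ is nondecreasing, so $d_s\le2d_{s+1}$. By (7),
$$d_s-d_{s+1}\le\frac rm\,d_s\le(\ln2)(\lambda_{s+1}-\lambda_s)\,d_s.$$
Thus $|\Phi'|\le(\ln4)\Phi$. For $\lambda'=\max\{0,\lambda-1/\phi\}$, it follows that
$$\Phi(\lambda')\le4^{1/\phi}\phi\le\phi+3.$$

If $\lambda'=0$, use $K-M$ Vandermonde combinations of the messages, as in the MDS scheme of [1]. This leaks nothing and downloads $\Phi(0)\le\phi+3$.

Otherwise, set $\eta=1/(4\phi^2)$. Choose publicly and at random between two consecutive values of $s$, so that the mean of $\lambda_s$ is $\min\{\lambda',\lambda_{M+1}\}$. The mean of $d_s$ is then $\Phi(\lambda')$, and both values of $d_s$ are at most $2\Phi(\lambda')\le8\phi$. The leakage is at most $\lambda'+1/\phi=\lambda$. Lemma 10 gives the stated download. ∎

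## VIII. Conclusion

For fixed single-server problems with long messages and content-independent queries, the information-theoretic capacity is also the computational capacity, unless infinitely-often OT exists. This covers problems whose capacity is still unknown, as well as the whole leakage tradeoff of Theorem 3. For the two capacities of [1], it holds without the restriction on queries.

Three questions remain. The OT in Theorem 1 is non-uniform and holds only infinitely often, and we do not know whether ordinary OT follows in that generality. For growing databases, Theorem 2 reaches $K/(M+1)$ but not its ceiling. Finally, the lower-order term in Theorem 3 is not determined.

## References

[1] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb and A. Sprintson, "Private information retrieval with side information," arXiv:1709.00112; *IEEE Trans. Inf. Theory*, 2020.

[2] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

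[3] A. Kiayias, N. Leonardos, H. Lipmaa, K. Pavlyk and Q. Tang, "Optimal rate private information retrieval from homomorphic encryption," *PoPETs*, 2015.

[4] N. Döttling, S. Garg, Y. Ishai, G. Malavolta, T. Mour and R. Ostrovsky, "Trapdoor hash functions and their applications," *CRYPTO*, 2019.

[5] G. Di Crescenzo, T. Malkin and R. Ostrovsky, "Single database private information retrieval implies oblivious transfer," *EUROCRYPT*, 2000.

[6] R. Impagliazzo and S. Rudich, "Limits on the provable consequences of one-way permutations," *STOC*, 1989.

[7] A. Beimel, Y. Ishai, E. Kushilevitz and T. Malkin, "One-way functions are essential for single-server private information retrieval," *STOC*, 1999.

[8] Y. Ishai, E. Shi and D. Wichs, "PIR with client-side preprocessing: Information-theoretic constructions and lower bounds," IACR ePrint 2024/976.

[9] A. Hoover, G. Persiano and K. Yeo, "Lower bounds for PIR with preprocessing from blackbox cryptography," arXiv:2607.06451.

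[10] A. Heidarzadeh, B. Garcia, S. Kadhe, S. El Rouayheb and A. Sprintson, "On the capacity of single-server multi-message private information retrieval with side information," arXiv:1807.09908.

[11] A. Heidarzadeh, S. Kadhe, S. El Rouayheb and A. Sprintson, "Single-server multi-message individually-private information retrieval with side information," arXiv:1901.07509.

[12] A. Heidarzadeh, F. Kazemi and A. Sprintson, "The role of coded side information in single-server private information retrieval," arXiv:1910.07612.

[13] A. Heidarzadeh and A. Sprintson, "The role of reusable and single-use side information in private information retrieval," arXiv:2201.11605.

[14] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," arXiv:2001.08727.

[15] Y. Huangfu and T. Bai, "On the leaky private information retrieval with side information," arXiv:2601.09960.

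[16] I. Haitner, K. Nissim, E. Omri, R. Shaltiel and J. Silbak, "Computational two-party correlation: A dichotomy for key-agreement protocols," *FOCS*, 2018.

[17] I. Damgård, J. Kilian and L. Salvail, "On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions," *EUROCRYPT*, 1999.

[18] J. Wullschleger, "Oblivious-transfer amplification," *EUROCRYPT*, 2007.

[19] O. Goldreich, N. Nisan and A. Wigderson, "On Yao's XOR-lemma," ECCC TR95-050.

[20] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein, "Broadcasting with side information," *FOCS*, 2008.

[21] M. Langberg and M. Effros, "Network coding: Is zero error always possible?" *Allerton*, 2011.

[22] R. Paturi, P. Pudlák and F. Zane, "Satisfiability coding lemma," *FOCS*, 1997.

[23] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

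[24] J. Håstad, R. Impagliazzo, L. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[25] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979, Problem 13.31.

[26] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, 1998.
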